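# How Much Must the Server Remember? A Phase Transition in Forgettable Federated Linear Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgettable Federated Linear Learning removes clients with one server-side Newton step, built from the clients' final gradients and a surrogate Hessian. The surrogate leaves an error that further computation cannot reduce, while storing the exact Hessians costs $d$ model-sized vectors per client. We ask how much the server must remember to remove any fraction up to $\rho$ of its clients with relative error $\varepsilon$. The answer is polynomial in $1/\varepsilon$ per client, independently of the model size and the number of clients, and its exponent has a phase transition. Let $\kappa$ be the condition number and $\rho_*=4\kappa/(\kappa+1)^2$. For $\rho<\rho_*$, the necessary and sufficient memory is $\widetilde\Theta(\varepsilon^{-2})$ vectors per client. For every $\rho>\rho_*$, the exponent is strictly larger than two. We determine it up to a universal constant factor, and it is $\Theta(\sqrt{\kappa\rho})$ when $\rho_*<\rho\le 1/2$. The upper bounds keep the Newton step and calibrate its Hessian on a short list of retrained models. The lower bounds apply to every encoding, even if the server knows the Hessian of the full training loss exactly.

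## I. Introduction

Jin, Chen, Zhang and Li [1] linearize a pretrained network so that every client has a quadratic loss. Retraining without some clients then amounts to one Newton step. Their method, FedRemoval, takes this step on the server. It uses the gradients uploaded at the end of training and estimates the Hessian from the server's own data. No client has to respond to a removal request.

Departures accumulate, so a server must be prepared for exponentially many sets of removed clients, each leaving a different Hessian. Existing ways to supply these Hessians have the following limitations.

- **An error floor.** A Hessian estimated from surrogate data [1], [3] leaves an error governed by its distance from the retained Hessian.
- **Quadratic storage.** Second-order statistics give exact removal [4]. If departing clients do not cooperate, the server must keep a $d\times d$ matrix for each of them.
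- **Locality.** Expansions in the data weights [5], and sketches of those expansions [6], need control of a Taylor series over the whole request.

These limitations lead to our question.

> *Beyond the final gradients, how much must the server store for its Newton step to be accurate for every set of departing clients?*

We make three contributions.

- **A calibrated Newton step.** A list of $\mathrm{poly}(1/\varepsilon)$ retrained models per client determines surrogate Hessians that are accurate for all requests at once. The only assumptions are the smoothness and strong convexity used in [1].
- **An exact threshold.** The memory exponent equals two if and only if $\rho\le4\kappa/(\kappa+1)^2$. This fraction is about $33\%$ for $\kappa=10$ and $4\%$ for $\kappa=100$.
- **The exponent beyond the threshold.** We give upper and lower bounds that agree within a universal factor for all $\kappa$ and $\rho$.

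Sec. II defines the problem. Sec. III presents the method and the results. The supplementary material contains the notation, related work and complete proofs.

## II. Preliminaries

### A. Removal under Quadratic Loss

There are $C$ equally weighted clients and $d$ parameters. Client $c$ has a quadratic loss $\mathcal L_c$ with Hessian $H_c$. As in [1], each loss is $\mu$-strongly convex and $\beta$-smooth. We rescale so that
$$I\preceq H_c\preceq\kappa I,\qquad \kappa=\beta/\mu>1 .$$
Let $w^*$ minimize the average loss, and let $g_c=\nabla\mathcal L_c(w^*)$.

Fix $\rho\in(0,1)$. A set $S\subseteq[C]$ of retained clients is *admissible* if $|S|\ge(1-\rho)C$. A subscript $S$ on a client quantity denotes its average over $S$. The retrained model is
$$w_S=w^*-v_S,\qquad v_S=H_S^{-1}g_S .$$
FedRemoval evaluates this formula with a surrogate in place of $H_S$.

### B. Removal with Bounded Memory

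A *$B$-bit scheme* has an encoder and a decoder. The encoder sees all the losses before any request arrives, and stores $B$ bits. The decoder receives these bits, the set $S$, and the exact vectors $w^*,g_1,\dots,g_C$. It outputs $\widehat w_S$. The two may share randomness that is independent of the losses.

The scheme is *$\varepsilon$-accurate* if, for all losses and all admissible $S$,
$$\mathbb E\|\widehat w_S-w_S\|^2\le\varepsilon^2\|w^*-w_S\|^2. \tag{1}$$
This is the distance to retraining certified in [1], measured relative to doing nothing.

Let $B(C,d,\varepsilon)$ be the least number of bits of such a scheme, and put
$$\mathcal B(\varepsilon)=\sup_{C,d}\frac{B(C,d,\varepsilon)}{Cd}.$$
Up to numerical precision, $\mathcal B(\varepsilon)$ counts model-sized vectors per client. It is not obvious that it is finite. The *memory exponents* $\gamma_-$ and $\gamma_+$ are the lower and upper limits of $\ln\mathcal B(\varepsilon)/\ln(1/\varepsilon)$ as $\varepsilon\to0$.

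## III. Calibrated Removal Pipeline

Throughout, let
$$k=\frac{\kappa-1}{\kappa+1},\qquad m=\frac1{\sqrt{1-\rho}},\qquad \rho_*=1-k^2=\frac{4\kappa}{(\kappa+1)^2}.$$
Thus $\rho<\rho_*$ is equivalent to $km<1$.

### A. Calibration

The encoder maintains one surrogate Hessian per client. When the resulting Newton step fails on some request, it records that request and its rounded answer. We call this pair an *anchor*. It then changes the surrogates as little as possible to fit the anchor.

Let $\mathcal K$ be the set of tuples $X=(X_c)_{c\in[C]}$ of symmetric matrices with $I\preceq X_c\preceq\kappa I$. Write $\mathbb E_c$ for the average over all clients. For $\varepsilon\in(0,1)$, set $\delta=\varepsilon/(6m\kappa^2)$. Fix a $\delta$-net of the unit ball of $\mathbb R^d$ with at most $(3/\delta)^d$ points.

**Algorithm 1: Calibration.** Start with $\widehat H^0_c=I$ for all $c$. For $t=1,2,\dots$:

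1. Find an admissible $S_t$ with $\|(\widehat H^{t-1}_{S_t})^{-1}g_{S_t}-v_{S_t}\|>\varepsilon\|v_{S_t}\|$. If there is none, stop.
2. Put $z_t=g_{S_t}/\|g_{S_t}\|$ and $u_t=H_{S_t}^{-1}z_t$. Round $u_t$ to a nearest net point $\tilde u_t$, and store $(S_t,\tilde u_t)$.
3. Define
$$M_t=\Big(d^{-2}I+\sum_{j\le t}\tilde u_j\tilde u_j^\top\Big)^{1/2},\qquad \|X\|_{(t)}^2=\mathbb E_c\operatorname{Tr}(X_cM_tX_c).$$
4. Let $\widehat H^t$ be the projection of $\widehat H^{t-1}$, in the norm $\|\cdot\|_{(t)}$, onto
$$\mathcal K_t=\{X\in\mathcal K:\ \|X_{S_t}\tilde u_t-z_t\|\le\kappa\delta\}.$$

The set $\mathcal K_t$ is closed and convex. It contains the true tuple $H$, so the projection exists and is unique.

### B. Removal

Steps 3 and 4 use only the anchors and the final gradients. The surrogates therefore need not be stored.

**Algorithm 2: Removal.** Replay steps 3 and 4 on the $N$ stored anchors. Given $S$, return
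$$\widehat w_S=w^*-(\widehat H^N_S)^{-1}g_S .$$

By the stopping rule, this output satisfies (1) deterministically for every admissible $S$. It remains to bound $N$.

### C. Theoretical Properties

For $\tau\in(0,1]$, define
$$\psi(\tau)=\min\Big\{m^\tau,\ \min_{\tau\le s\le1}\Big(1+2(m^s-1)\frac{\tau^2}{s^2}\Big)\Big\}.$$

**Proposition 1 (Number of anchors).** *If $k\psi(\tau)<1$, Algorithm 1 stops after*
$$N\le\min\{C,d\}\left(\frac{12m\kappa^2}{(1-k\psi(\tau))\,\varepsilon}\right)^{2/\tau}$$
*anchors, however the sets $S_t$ are chosen. Consequently $\mathcal B(\varepsilon)=O(\varepsilon^{-2/\tau}\log(1/\varepsilon))$.*

To state the main result, put
$$a=\ln m,\qquad a_*=\ln(1/k),\qquad \phi(x)=\max\{x,\sqrt x\},\qquad R=\frac{\phi(a)}{\phi(a_*)} .$$
Then $R>1$ exactly when $\rho>\rho_*$.

**Theorem 2 (Phase transition).** *Fix $\kappa>1$ and $\rho\in(0,1)$. Implied constants in (i) may depend on $\kappa$ and $\rho$.*

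*(i) If $\rho<\rho_*$, then $\mathcal B(\varepsilon)=\Omega(\varepsilon^{-2})$ and $\mathcal B(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$.*

*(ii) If $\rho=\rho_*$, then $\gamma_-=\gamma_+=2$.*

*(iii) If $\rho>\rho_*$, then $\gamma_->2$ and*
$$R/5\le\gamma_-\le\gamma_+\le4R .$$
*In particular, both exponents are $\Theta(\sqrt{\kappa\rho})$, with universal constants, when $\rho_*<\rho\le1/2$.*

*All lower bounds remain valid if the decoder also receives the exact full Hessian $H_{[C]}$.*

The proofs are in supplementary material C–E. At a high level, the number of anchors is controlled by the trace norm of the matrix $[u_1,\dots,u_N]$. This matrix solves a linear equation whose right-hand side has rank at most $C$. The equation is a perturbation of the identity, and the perturbation has size at most $km$ in trace norm. This gives the threshold $km=1$.

Beyond the threshold, the equation remains stable in a Schatten norm closer to the Frobenius norm. An even-function argument makes the loss quadratic in $\tau$, which produces the square root in $\sqrt{\kappa\rho}$. Two explicit families of losses show that both effects occur.

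### D. Analysis

- **Storage.** An anchor consists of a set of clients and one rounded vector. The number of anchors per client does not grow with $C$ or $d$.
- **Surrogate quality.** Even a perfect estimate of the full training Hessian does not improve the exponents' lower bounds. The server needs information about how curvature varies between clients.
- **Computation.** We bound stored memory only. Step 1 searches over all requests and uses the clients' losses before any removal, and we do not claim that this search is efficient. The decoder's temporary workspace is not counted.
- **Scope of the certificate.** As in [1], the guarantee concerns the released weights. It is not a privacy guarantee for the server's stored state.

## IV. Conclusion

Server-only removal for linearized models can reach any fixed relative accuracy with memory proportional to that of the final gradients. The cost of accuracy is essentially $\varepsilon^{-2}$ up to the removed fraction $4\kappa/(\kappa+1)^2$, and it has a strictly larger exponent beyond that fraction. We have not determined the exact exponent above the threshold. Efficient selection of the anchors also remains open.

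## Supplementary Material

### A. Notation Table

| Notation | Description |
|---|---|
| $C$, $d$ | numbers of clients and parameters |
| $\kappa$, $\rho$ | condition number and largest removed fraction |
| $k$, $m$ | $(\kappa-1)/(\kappa+1)$ and $(1-\rho)^{-1/2}$ |
| $H_S$, $g_S$, $v_S$ | retained Hessian, retained gradient and exact Newton step |
| $\Vert W\Vert_p$ | Schatten $p$-norm, with $\Vert W\Vert_2=\Vert W\Vert_F$ |
| $\operatorname{tail}_r(W)$ | Frobenius distance from $W$ to the matrices of rank at most $r$ |

Letters introduced within a proof are local to it.

### B. Related Work

1. **Newton removal.** The step comes from [2], and [1], [3] use it with surrogate data. The exact ridge protocol of [4] has departing clients send their second-order statistics. Keeping these in advance takes $\Theta(Cd^2)$ numbers. At fixed $\kappa,\rho,\varepsilon$, our scheme takes $O(Cd)$ additional bits.

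2. **Expansions and sketches.** The closest upper bound we know is Gunn's [6], which stores $\widetilde O(\varepsilon^{-2})$ models. It is efficient and covers nonconvex training. It predicts a given scalar measurement for a given request to additive error, assuming that the Taylor coefficients decay. We treat only quadratics, but obtain the whole parameter vector to relative error, for all requests at once and without that assumption.

3. **Memory lower bounds.** The works [7]–[9] study the space or memorization needed for unlearning. To our knowledge, neither they nor the works above give a memory–accuracy exponent for this problem or a threshold in the removed fraction.

4. **Low-dimensional solution sets.** Width bounds for parametric linear equations, such as those in [10], deteriorate with the number of parameters. Here there is one parameter per client, and our rate per client is uniform in their number.

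5. **Borrowed techniques.** Lemma 3 is a matrix analogue of Meyers' perturbation argument [11]. Algorithm 1 combines least-change secant updates [12] with the metric and trace inequality of full-matrix AdaGrad [13]. Online learning of Hessians appears in [14], and compression by storing mistakes appears in [15]. The graph of partial assignments in Lemma 7 is suggested by learning graphs [16].

### C. Upper Bound

#### 1) A Schatten-norm inequality

**Lemma 3.** *Let $\tau\in(0,1]$ and $p=2/(1+\tau)$. For admissible $S_1,\dots,S_N$ and any vectors $u_j$, put $W=[u_1,\dots,u_N]$ and $Z=[H_{S_1}u_1,\dots,H_{S_N}u_N]$. Then*
$$\|Z\|_p\ge(1-k\psi(\tau))\|W\|_p .$$

*Proof.* Write $H_c=\frac{\kappa+1}2(I+kU_c)$, with $U_c$ symmetric and of operator norm at most one. Let $D_c$ be the diagonal $N\times N$ matrix with entries $\mathbf 1[c\in S_j]\,C/|S_j|$. Then
$$D_c\succeq0,\qquad \mathbb E_cD_c=I,\qquad \mathbb E_cD_c^2\preceq m^2I,\qquad Z=\tfrac{\kappa+1}2\big(W+k\,\mathbb E_cU_cWD_c\big).$$

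Normalize $\|W\|_p=1$. Write the thin singular value decomposition as $W=P\sigma^{(1+\tau)/2}Q^\top$, where $\sigma$ is positive diagonal with trace one. The matrix $Y=P\sigma^{(1-\tau)/2}Q^\top$ has dual Schatten norm one, and $\langle Y,W\rangle=1$.

Put $\tilde U_c=P^\top U_cP$ and $\tilde D_c=Q^\top D_cQ$, and define the entire function
$$f(z)=\mathbb E_c\operatorname{Tr}\big(\sigma^{(1-z)/2}\tilde U_c\,\sigma^{(1+z)/2}\tilde D_c\big).$$
Hölder's inequality gives $\|Z\|_p\ge\langle Y,Z\rangle=\frac{\kappa+1}2(1+kf(\tau))$. It suffices to prove $f(\tau)\ge-\psi(\tau)$.

The function $f$ is real on the real axis and bounded on vertical strips. It is even because $\tilde U_c$ and $\tilde D_c$ are symmetric.

For $z=iy$, the matrix $\sigma^{(1+iy)/2}\tilde D_c\sigma^{(1-iy)/2}$ is positive semidefinite. Hence
$$|f(iy)|\le\mathbb E_c\operatorname{Tr}(\sigma\tilde D_c)=1 .$$
For $z=1+iy$, expanding the trace in the standard basis gives
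$$|f(1+iy)|\le\sum_j\sigma_j\,\mathbb E_c\|\tilde D_ce_j\|\le m .$$
The three-lines theorem and evenness yield $|f(z)|\le m^{|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le1$. In particular, $f(\tau)\ge-m^\tau$.

Now take $s\in[\tau,1]$. By evenness, $m^s+f(z)=h(z^2/s^2)$ for an entire function $h$. This function has nonnegative real part on the closed unit disc, and $h(0)\ge m^s-1$. With $x=\tau^2/s^2$, Harnack's inequality gives
$$m^s+f(\tau)\ge(m^s-1)\frac{1-x}{1+x}\ge(m^s-1)(1-2x).$$
Thus $f(\tau)\ge-1-2(m^s-1)\tau^2/s^2$. ∎

#### 2) Progress of calibration

*Proof of Proposition 1.* Consider the first $N\ge1$ anchors. Put $X^t=\widehat H^t-\widehat H^{t-1}$ and $E^t=\widehat H^t-H$.

**Every update is substantial.** We have $1/\kappa\le\|u_t\|\le1$ and $\widehat H^{t-1}_{S_t}\succeq I$. Step 1 therefore implies $\|\widehat H^{t-1}_{S_t}u_t-z_t\|>\varepsilon/\kappa$. Accounting for rounding and the constraint in step 4,
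$$\|X^t_{S_t}\tilde u_t\|\ge\varepsilon/\kappa-2\kappa\delta\ge\varepsilon/(2\kappa).$$
Jensen's inequality and Cauchy–Schwarz also give
$$\|X^t_{S_t}\tilde u_t\|^2\le m^2\,\mathbb E_c\|X^t_c\tilde u_t\|^2\le m^2\|X^t\|_{(t)}^2\ \tilde u_t^\top M_t^{-1}\tilde u_t .$$

**The total movement is bounded.** Since $H\in\mathcal K_t$, the projection satisfies
$$\|X^t\|_{(t)}^2\le\|E^{t-1}\|_{(t)}^2-\|E^t\|_{(t)}^2 .$$
The square root is operator monotone, so $M_t\succeq M_{t-1}$. Each $E^t_c$ has operator norm at most $\kappa$. Hence $\|E^0\|_{(0)}^2\le\kappa^2\operatorname{Tr}M_0$ and
$$\|E^{t-1}\|_{(t)}^2-\|E^{t-1}\|_{(t-1)}^2\le\kappa^2\operatorname{Tr}(M_t-M_{t-1}).$$
Summing gives $\sum_t\|X^t\|_{(t)}^2\le\kappa^2\operatorname{Tr}M_N$.

Expanding $\operatorname{Tr}[(M_t-M_{t-1})M_t^{-1}(M_t-M_{t-1})]\ge0$ gives
$$\tilde u_t^\top M_t^{-1}\tilde u_t=\operatorname{Tr}[M_t^{-1}(M_t^2-M_{t-1}^2)]\le2\operatorname{Tr}(M_t-M_{t-1}).$$
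Cauchy–Schwarz over $t$ now yields
$$N\varepsilon/(2\kappa)\le\sqrt2\,m\kappa\operatorname{Tr}M_N .$$
For $W=[u_1,\dots,u_N]$, we have $\operatorname{Tr}M_N\le1+N\delta+\|W\|_1$. By the choice of $\delta$,
$$N\varepsilon\le6m\kappa^2(1+\|W\|_1). \tag{2}$$

**The trace norm is sublinear.** The matrix $Z=[z_1,\dots,z_N]$ has Frobenius norm $\sqrt N$. Its columns lie in the span of the gradients, so its rank is at most $r=\min\{C,d\}$. Thus $\|Z\|_p\le r^{\tau/2}\sqrt N$. By Lemma 3,
$$\|W\|_1\le N^{(1-\tau)/2}\|W\|_p\le\frac{N(r/N)^{\tau/2}}{1-k\psi(\tau)} .$$
The right side is at least one. Substituting in (2) proves the bound on $N$.

An anchor takes $O(C+d\log(1/\delta))$ bits, and $r(C+d)\le2Cd$. The bound on $\mathcal B$ follows. ∎

### D. Lower Bounds

#### 1) Some technical lemmas

We use Haar concentration in the following form [17, Theorem 5.17]. If $O$ is uniform on $SO(n)$ and $F$ is $L$-Lipschitz in the Frobenius metric, then
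$$\Pr[F(O)\ge\mathbb EF+x]\le e^{-(n-2)x^2/(24L^2)} .$$

**Lemma 4.** *Let $Y$ have $n\ge3$ rows and $\operatorname{tail}_r(Y)\ge\zeta>0$, where $r\ge1$. For every fixed $Y'$,*
$$\Pr[\|OY-Y'\|_F\le\zeta/2]\le e^{-(n-2)r/96}.$$

*Proof.* If the event is nonempty, fix $O_0$ in it. Every $O$ in the event satisfies $\|O_0^\top OY-Y\|_F\le\zeta$. By invariance, it suffices to bound $\Pr[\|OY-Y\|_F\le\zeta]$.

In the left singular basis of $Y$, this event reads $2\sum_i\sigma_i^2(1-O_{ii})\le\zeta^2$, with the singular values in decreasing order. Put $b_i=\min\{\sigma_i^2,\sigma_r^2\}$ and $b=\sum_ib_i$. Then $b\ge\zeta^2$ and $b\ge r\max_ib_i$.

The event implies $\sum_ib_iO_{ii}\ge b/2$. This linear function has mean zero and Lipschitz constant at most $b/\sqrt r$. Apply concentration. ∎

Fix $\mu'\in(1,\kappa)$ and put $\Delta=\kappa-\mu'$. A *template* consists of:

- symmetric $D\times D$ matrices $A_1,\dots,A_T$ with spectra in $[\mu',\kappa]$;
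- a family $\mathcal X$ of $n$-element subsets of $[T]$, where $n\ge(1-\rho)T$;
- a unit vector $b\in\mathbb R^D$.

Write $A_x$ for the average over $x\subseteq[T]$. Let $V=|\mathcal X|^{-1/2}[A_x^{-1}b]_{x\in\mathcal X}$, and let $J$ be the number of distinct eigenvalues of $A_{[T]}$.

**Lemma 5 (From rank to bits).** *There is $c_0=c_0(\kappa,\rho,\mu')>0$ with the following property. If a template satisfies*
$$\operatorname{tail}_{J(r+1)}(V)\ge4\sqrt J\,\varepsilon$$
*for an integer $r\ge1$, then $B(C,d,\varepsilon)\ge c_0rCd$ for infinitely many $C$ and, for each of them, all sufficiently large $d$. This holds even if the decoder knows $H_{[C]}$.*

*Proof.* **The clients.** Put $\eta_0=(\mu'-1)/(\kappa-1)$. For a large integer $\ell$, let
$$\nu=\lfloor\eta_0\ell n/2\rfloor,\qquad \eta=\frac{2\nu-1}{\ell n+2\nu-1}\le\eta_0 .$$
On $\mathbb R^D\otimes\mathbb R^\nu$, create two kinds of clients, specified by their Hessians and their gradients at the origin.

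- For each $i\in[T]$, create $\ell$ clients with gradient zero and Hessian $\frac{A_i-\eta\kappa I}{1-\eta}\otimes I$. Its spectrum lies in $[1,\kappa]$ because $\eta\le\eta_0$.
- For each $j\in[\nu]$, create two clients with Hessian $\kappa I$ and gradients $\pm b\otimes e_j$.

Then $w^*=0$ and $C=\ell T+2\nu$. For large $\ell$, we have $\nu\ge\eta_0(1-\rho)C/8$.

For $x\in\mathcal X$ and $j\in[\nu]$, remove the copies of all indices outside $x$, together with the client whose gradient is $-b\otimes e_j$. This request is admissible once $2\nu\rho\ge1$. It gives
$$H_S=A_x\otimes I,\qquad |S|\,v_S=A_x^{-1}b\otimes e_j .$$
These vectors have norm at most one. Divided by $\sqrt{\nu|\mathcal X|}$, they form the matrix $V\otimes I_\nu/\sqrt\nu$.

**A hidden rotation.** Let $E_1,\dots,E_J$ be the eigenspaces of $A_{[T]}$, and let $\Pi_h$ project onto $E_h\cap b^\perp$. The matrix $I-\sum_h\Pi_h$ has rank at most $J$. Therefore
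$$\operatorname{tail}_{J(r+1)}(V)^2\le\sum_h\operatorname{tail}_r(\Pi_hV)^2 .$$
Choose $h$ with $\operatorname{tail}_r(\Pi_hV)\ge4\varepsilon$.

The full Hessian acts as a scalar $\lambda\in[1,\kappa]$ on $E_h\otimes\mathbb R^\nu$. Add coordinates to reach any dimension $d\ge2D\nu$. On the new coordinates, give every client Hessian $\lambda I$ and gradient zero. Let $E$ be the sum of $(E_h\cap b^\perp)\otimes\mathbb R^\nu$ and the new coordinates. Then $\dim E\ge d/2$.

Conjugate all Hessians by a uniform rotation $O$ of $E$, extended by the identity on $E^\perp$. This changes neither $w^*$, nor the gradients, nor $H_{[C]}$. It replaces each $v_S$ by $Ov_S$.

The projection onto $E$ of the matrix of scaled Newton steps is now $OY$. Here $Y=(\Pi_hV)\otimes I_\nu/\sqrt\nu$, and
$$\operatorname{tail}_{r\nu}(Y)=\operatorname{tail}_r(\Pi_hV)\ge4\varepsilon .$$

**Counting.** By (1), the decoder's answers estimate $OY$ with mean squared Frobenius error at most $\varepsilon^2$. Fix the scheme's randomness so that this still holds on average over $O$. By Markov's inequality, the error is at most $2\varepsilon$ with probability at least $3/4$.

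The estimate takes at most $2^B$ values. Lemma 4 gives
$$3/4\le2^Be^{-(d/2-2)r\nu/96},$$
which proves the claim. ∎

#### 2) The threshold

**Lemma 6.** *For all $\kappa>1$ and $\rho\in(0,1)$, $\mathcal B(\varepsilon)=\Omega(\varepsilon^{-2})$. If $\rho>\rho_*$, then $\gamma_->2$.*

*Proof.* **The template.** Put $\alpha=\kappa/(\kappa+\mu')$, $n=\lceil(1-\rho)T\rceil$ and $n'=\lfloor\alpha T\rfloor$. Index the coordinates by the $n'$-subsets $u$ of $[T]$. Let $A_j$ be diagonal, with entry $\mu'$ at $u$ if $j\in u$ and entry $\kappa$ otherwise. Let $b$ be the constant unit vector, and let $\mathcal X$ contain all $n$-subsets.

Then $A_{[T]}$ is scalar, so $J=1$. In orthonormal bases for the uniform probability measures, $V$ represents the operator
$$(V\chi)(u)=\mathbb E_x\big[f(|u\cap x|)\chi(x)\big],\qquad f(y)=\frac1{\kappa-\Delta y/n}.$$

**A repeated singular value.** Take $1\le i\le\min\{n,T-n,n',T-n',T/3\}$. For $i$ disjoint pairs $(p_j,q_j)$, consider
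$$\chi(x)=\prod_{j=1}^i\big(\mathbf 1[p_j\in x]-\mathbf 1[q_j\in x]\big).$$
The corresponding polynomials $\prod_j(x_{p_j}-x_{q_j})$ span the Specht module of shape $(T-i,i)$. This is an irreducible real representation of the symmetric group [18], of dimension
$$N_i=\binom Ti-\binom T{i-1}\ge\frac{(T-i)^i}{2\,i!}.$$
Restriction to $n$-subsets is nonzero on this module, and hence injective.

Say that a set *splits* a pair if it contains exactly one of its elements. A uniform $n$-subset splits all $i$ pairs with probability
$$\pi_n=\mathbb E_x\chi(x)^2\ge\big(2(n-i)(T-n-i)/T^2\big)^i .$$

If $u$ fails to split some pair, swapping that pair shows that $(V\chi)(u)=0$. Otherwise, condition on $x$ splitting all pairs. The events that $x$ agrees with $u$ on the individual pairs are then independent and have probability $1/2$. They are also independent of the overlap $K$ of $u$ and $x$ outside the pairs. In both cases,
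$$(V\chi)(u)=\chi(u)\,\pi_n2^{-i}\,\mathbb E[\nabla^if(K)],$$
where $\nabla$ is the forward difference. The variable $K$ is hypergeometric, with mean $(n'-i)(n-i)/(T-2i)$.

The operator $V$ commutes with permutations. By irreducibility, its restriction to the module is therefore a multiple of an isometry. So $V$ has at least $N_i$ singular values that are at least
$$\sigma=2^{-i}\sqrt{\pi_n\pi_{n'}}\ \mathbb E[\nabla^if(K)].$$

We have $\nabla^if(K)=i!\,(\Delta/n)^i\prod_{j=0}^if(K+j)$. The function $f$ is increasing and $f^{i+1}$ is convex on $[0,n]$. With $h=\kappa-\Delta\,\mathbb EK/n\le\kappa$, Jensen's inequality gives
$$\mathbb E[\nabla^if(K)]\ge i!\,(\Delta/n)^ih^{-(i+1)} .$$
Combining these estimates,
$$\sigma N_i\ge\frac{\xi^i}{2\kappa},\qquad \xi=\frac{\Delta(T-i)}{nhT^2}\sqrt{(n-i)(T-n-i)(n'-i)(T-n'-i)} .$$
As $T\to\infty$ and $i/T\to0$,
$$\xi\to\xi_0=\frac{\Delta\sqrt{\alpha(1-\alpha)}}{\kappa-\Delta\alpha}\sqrt{\frac\rho{1-\rho}}=\frac{\kappa-\mu'}{2\sqrt{\kappa\mu'}}\sqrt{\frac\rho{1-\rho}} .$$

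Finally, $\operatorname{tail}_{\lfloor N_i/2\rfloor}(V)\ge\sigma\sqrt{N_i/2}$. For large $N_i$, Lemma 5 gives
$$\mathcal B(\varepsilon)\ge c_0(\lfloor N_i/2\rfloor-1)\quad\text{whenever}\quad\varepsilon\le\frac{\xi^i}{12\kappa\sqrt{N_i}}. \tag{3}$$

**Choice of parameters.** Take $i=1$ and $T=\lfloor(\xi_0/(24\kappa\varepsilon))^2\rfloor$. Then $N_1=T-1$, and (3) gives $\mathcal B(\varepsilon)=\Omega(\varepsilon^{-2})$.

The inequality $\rho>\rho_*$ is equivalent to $\rho/(1-\rho)>4\kappa/(\kappa-1)^2$. In that case, choose $\mu'$ close enough to one that $\xi_0>1$. Set $T=Li$ for a sufficiently large fixed integer $L$.

As $i\to\infty$, we have $N_i=e^{(\theta+o(1))i}$ for some $\theta>0$. Also $\xi\ge e^\omega$ for some fixed $\omega>0$, which we may take smaller than $\theta/2$. For each small $\varepsilon$, use the largest $i$ with $\varepsilon\le e^{\omega i}/(12\kappa\sqrt{N_i})$. Then (3) gives
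$$\gamma_-\ge\frac{\theta}{\theta/2-\omega}>2 .$$
∎

#### 3) The exponent beyond the threshold

Define
$$\Phi(\lambda)=\int_0^1\ln\Big(1+\frac1{\lambda y^2}\Big)dy=\ln\Big(1+\frac1\lambda\Big)+\frac{2\arctan\sqrt\lambda}{\sqrt\lambda}.$$
Extending the integral to infinity gives $\Phi(\lambda)\le\pi/\sqrt\lambda$. The closed form gives $\Phi(\lambda)\le\ln(1+1/\lambda)+2$.

**Lemma 7.** *For every integer $q\ge2$,*
$$\gamma_-\ge\frac{\ln q}{\Phi((\kappa-1)t_q)},\qquad t_q=\min\Big\{1,\frac{\rho}{(q-1)(1-\rho)}\Big\}.$$

*Proof.* **The template.** Index the coordinates by partial assignments $y\in(\{*\}\cup[q])^L$. Let $|y|$ count the assigned positions. For $i\in[L]$ and $j\in[q]$, let $G_{ij}$ be the orthogonal projection onto the span of
$$\frac{\sqrt{|y|+1}\,e_y-\sqrt{L-|y|}\,e_{y[i\to j]}}{\sqrt{L+1}},\qquad y_i=* .$$
Here $y[i\to j]$ is $y$ with the symbol $j$ placed in position $i$. These unit vectors have disjoint supports.

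Put $n=\max\{L,\lceil(q-1)L(1-\rho)/\rho\rceil\}$, so that $L/n\to t_q$ as $L\to\infty$. The template has the $qL$ matrices $\mu'I+\Delta G_{ij}$ and $n-L$ further copies of $\mu'I$.

A request indexed by $x\in[q]^L$ retains the further copies and the indices $(i,x_i)$. It retains $n$ of the $T=n+(q-1)L$ matrices, and $n\ge(1-\rho)T$. Let $b=e_{(*,\dots,*)}$. We have
$$A_x=\mu'I+\frac\Delta n\sum_iG_{i,x_i}.$$

**Reduction to a path.** Let $\varphi_\ell$ be the normalized sum of the $e_y$ with $|y|=\ell$ that are consistent with $x$. Thus $\varphi_0=b$ and $\varphi_L=e_x$. By symmetry among the positions, the span of $\varphi_0,\dots,\varphi_L$ is invariant under $A_x$.

There are $\binom L\ell(L-\ell)=\binom L{\ell+1}(\ell+1)$ extensions from level $\ell$ to level $\ell+1$. For $v=\sum_\ell v_\ell\varphi_\ell$, this gives
$$\sum_iv^\top G_{i,x_i}v=\frac1{L+1}\sum_{\ell=0}^{L-1}(L-\ell)(\ell+1)(v_\ell-v_{\ell+1})^2 .$$
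On this span, therefore, $A_x=\mu'(I+\Gamma/z)$. Here $z=\mu'n(L+1)/\Delta$ and
$$(\Gamma v)_\ell=(L-\ell)(\ell+1)(v_\ell-v_{\ell+1})+\ell(L-\ell+1)(v_\ell-v_{\ell-1}).$$

The operator $\Gamma$ maps the polynomial $\ell^j$ to $j(j+1)\ell^j$ plus terms of lower degree. Its eigenvalues are thus $j(j+1)$ for $0\le j\le L$. The cofactor formula for the corner entry of a tridiagonal inverse gives
$$\omega:=e_x^\top A_x^{-1}b=\frac z{\mu'}\cdot\frac{(L!)^2}{\prod_{j=0}^L(z+j(j+1))}=\frac1{\mu'(L+1)}\prod_{j=1}^L\Big(1+\frac z{j(j+1)}\Big)^{-1}.$$
Replace $j(j+1)$ by $j^2$ and compare the logarithm of the product with an integral. This yields
$$\omega\ge\frac{e^{-L\Phi(L^2/z)}}{\kappa(L+1)},\qquad \frac{L^2}z\to\frac{\Delta t_q}{\mu'} .$$

**Rank.** The vector $A_x^{-1}b$ vanishes at every complete assignment other than $x$. The rows of $V$ indexed by complete assignments therefore form the matrix $\omega q^{-L/2}I_{q^L}$. It follows that $\operatorname{tail}_{r'}(V)\ge\omega/\sqrt2$ for every $r'\le q^L/2$.

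All powers of $A_{[T]}$ are invariant under permuting positions and permuting the symbols within each position. At one position, a pair of partial assignments has one of five types: both blank, only the first blank, only the second blank, equal symbols, or distinct symbols. The counts of these types determine the orbit of the pair. The invariant matrices thus form a space of dimension at most $(L+1)^4$, and so $J\le(L+1)^4$.

Apply Lemma 5 with $r=\lfloor q^L/(2J)\rfloor-1$. It gives $\mathcal B(\varepsilon)\ge q^{L-o(L)}$ whenever $\varepsilon\le\omega/(6(L+1)^2)$. Taking the largest such $L$ yields
$$\gamma_-\ge\frac{\ln q}{\Phi(\Delta t_q/\mu')}.$$
Now let $\mu'\downarrow1$. ∎

### E. Main Theoretical Result

*Proof of Theorem 2.* **Parts (i) and (ii).** If $\rho<\rho_*$, then $k\psi(1)\le km<1$, so Proposition 1 applies with $\tau=1$. If $\rho=\rho_*$, then $km^\tau<1$ for every $\tau<1$, so $\gamma_+\le2$. Lemma 6 supplies both lower bounds.

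**Part (iii), upper bound.** Here $a>a_*$. Take $\tau=1/(2R)$.

If $a_*\ge1$, then $\psi(\tau)\le m^\tau=e^{a_*/2}<1/k$.

If $a_*<1$, take $s=\min\{1,1/a\}$. Then $\tau=\sqrt{a_*}/(2\phi(a))\le s$. Also $m^s-1\le(e-1)as$ and $a/s=\phi(a)^2$. Hence
$$\psi(\tau)\le1+2(e-1)\phi(a)^2\tau^2=1+\tfrac{e-1}2a_*<e^{a_*}=1/k .$$
In both cases, Proposition 1 gives $\gamma_+\le2/\tau=4R$.

**Part (iii), lower bound.** Lemma 6 gives $\gamma_->2$. For the quantitative bound, note that $\kappa-1=2/(e^{a_*}-1)$. This is at least $1/a_*$ when $a_*\le1$.

If $\rho\le1/2$, then $a_*<a<1$. Take $q=2$ in Lemma 7. Since $t_2=e^{2a}-1\ge2a$, we have $(\kappa-1)t_2\ge2R^2$. Therefore
$$\gamma_-\ge\frac{\sqrt2\ln2}\pi R\ge R/5 .$$

If $\rho>1/2$, take $q=\lfloor e^{2a}\rfloor\ge2$, so that $t_q=1$. Since $a\ge(\ln2)/2$,
$$\ln q\ge\frac{2\ln2}{\ln3}\,a\ge0.7\,\phi(a).$$
The two bounds on $\Phi$ give $\Phi(\kappa-1)\le\pi\sqrt{a_*}$ when $a_*\le1$, and $\Phi(\kappa-1)\le a_*+2\le\pi a_*$ otherwise. Thus $\gamma_-\ge0.7R/\pi\ge R/5$.

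Finally, if $\rho_*<\rho\le1/2$, then $a=\Theta(\rho)$ and $a_*=\Theta(1/\kappa)$. So $R=\sqrt{a/a_*}=\Theta(\sqrt{\kappa\rho})$. Every lower bound was obtained through Lemma 5, which allows the decoder to know $H_{[C]}$. ∎
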